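# Learning Boolean causal independence models: when are all maxima global?

Claude

*Autonomous unpublished manuscript*

**Abstract** Causal independence models describe an effect as a Boolean function of causes that fail independently. Jurgelenaite and Heskes proved that the conditional log-likelihood of the noisy OR and noisy AND models has only global maxima, and gave one symmetric function for which this fails. We settle the question for every Boolean function, symmetric or not. All local maxima are global, for all data sets, if and only if the function or its negation is a conjunction of variables and negated conjunctions of variables, with no variable repeated. For these functions the EM algorithm converges to a global maximum from every interior starting point. For every other function, a data set with at most four distinct cases makes it fail from an open set of starting points. For symmetric functions the same classification holds for large samples from a correctly specified model with independent causes. For noisy majority models, the success probability of a random start can then be exponentially small in the number of causes.

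**Keywords** Bayesian networks · Causal independence · EM algorithm · Local maxima

## 1 Introduction

The probability table of a node in a Bayesian network has exponential size in the number of its parents. Causal independence models (Pearl 1988; Heckerman and Breese 1994) replace it by one parameter per parent and a function that combines the contributions of the parents. The usual choices are OR and AND. Other choices have been used to describe preventive causes (Cheng 1997), general logical combinations (Yuille and Lu 2007) and thresholds (Jurgelenaite and Heskes 2008).

The contributions are hidden, so the parameters are commonly learned by the EM algorithm (Dempster et al. 1977; Meek and Heckerman 1997; Vomlel 2006). Jurgelenaite and Heskes (2008) developed this algorithm for symmetric functions, and their analysis of the log-likelihood is the closest earlier work. They showed by a concave reparametrization that its stationary points are global maxima for noisy OR and noisy AND. They also found non-global maxima for the function "exactly one of three". The marginals needed in an iteration can now be computed in nearly linear time (Tarlow et al. 2012), but we know of no later work that determines which functions have only global maxima. Related results concern other models: Roos et al. (2005) gave a sufficient condition for fully observed Bayesian network classifiers, and Jin et al. (2016) showed that randomly started EM can fail for correctly specified Gaussian mixtures.

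This paper gives a necessary and sufficient condition. Theorem 1 extends the result for OR and AND to a larger class, which we call block functions. It strengthens the conclusion to convergence of EM to a global maximum, including maxima on the boundary, and it shows that no further Boolean function can be added to the class. Theorem 2 shows that, for symmetric functions, the failure is not caused by small samples or by a wrong model. For the threshold "at least $k$ of $n$", the success probability of a random start can be at most $\binom{n-1}{k-1}^{-1}+\varepsilon$, for any given $\varepsilon>0$.

Section 2 defines the models and the block functions, and Sect. 3 collects the properties of EM that we need. The characterization is proved in Sect. 4. Section 5 treats correctly specified symmetric models, and Sect. 6 discusses the scope of the results. The Appendix proves an auxiliary convergence lemma.

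## 2 Boolean functions as models of interaction

### 2.1 The model and its log-likelihood

Let $[n]=\{1,\dots,n\}$. We identify a subset of $[n]$ with the corresponding vertex of the cube $[0,1]^n$, and write $\theta^T=\prod_{i\in T}\theta_i$.

If cause $i$ is present, its hidden variable $H_i$ equals 1 with probability $\theta_i$, independently of the others. If the cause is absent, $H_i=0$. The effect is $f(H_1,\dots,H_n)$, where $f$ is a Boolean *interaction function*. Let
$$F(\theta)=\sum_{T\subseteq[n]}\mu_T\,\theta^T$$
be the multilinear polynomial that agrees with $f$ on the vertices. A set $T$ with $\mu_T\neq0$ is a *term* of $F$. When $S$ is the set of present causes, the effect has probability
$$F_S(\theta)=\sum_{T\subseteq S}\mu_T\,\theta^T. \tag{1}$$

A *case* is a pair $c=(S,e)$. Its probability is $P_c=F_S$ if $e=1$, and $P_c=1-F_S$ if $e=0$. A case is *possible* if $P_c\not\equiv0$, and then $P_c>0$ on $(0,1)^n$. A *data set* is a finite list of possible cases, with repetitions allowed. Its conditional log-likelihood is
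$$L(\theta)=\sum_c\ln P_c(\theta).$$
Rational weights may also be used, since rescaling turns them into multiplicities.

The function $L:[0,1]^n\to[-\infty,0]$ is continuous, and it is analytic near every point where it is finite. A *local maximum* is a point of finite value that maximizes $L$ on a neighbourhood in $[0,1]^n$. It is *spurious* if it is not a global maximum. As in the example of Jurgelenaite and Heskes, it may lie on the boundary and need not be strict.

### 2.2 Block functions

**Definition 1** The function $f$ is a *block function* if $F$ or $1-F$ equals
$$\theta^{A_0}\prod_{j=1}^m\bigl(1-\theta^{A_j}\bigr), \tag{2}$$
where $m\ge0$, the sets $A_0,\dots,A_m\subseteq[n]$ are disjoint, and $A_1,\dots,A_m$ are non-empty. The non-empty sets among them are the *blocks*.

Negating $f$ only exchanges the labels of the cases, so we may normalize $f(\emptyset)=0$. A non-zero block function then has one of two forms.

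* **Type I:** $F=1-\prod_{j=1}^m(1-\theta^{A_j})$ with $m\ge1$. Each of several disjoint groups of causes can produce the effect. The function is non-decreasing, and its inclusion-minimal true sets are $A_1,\dots,A_m$.
* **Type II:** $F$ equals (2) with $A_0\ne\emptyset$. One group produces the effect and each other group can prevent it. The only minimal true set is $A_0$, and $f$ is non-increasing on the supersets of $A_0$.

A single conjunction has both types. In either type every minimal true set is a block, every term is a union of blocks, and $f$ depends on every element of every block.

The minimal true sets of a non-zero symmetric function with $f(\emptyset)=0$ are all the sets of some size $k$. They are disjoint only for $k=1$ or $k=n$. Hence the symmetric block functions are the constants, OR, AND and their negations.

Jurgelenaite and Heskes (2008, Sect. 4.1) write the noisy AND probability as $\prod_{i\in S}\theta_i$. This version is covered as well, because replacing each $\theta_i$ by $1-\theta_i$ turns it into the negated noisy OR.

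## 3 EM algorithm

### 3.1 One iteration

Let $N_i$ be the number of cases in which cause $i$ is present, and suppose that $L(\theta)$ is finite. The EM update $\theta'=M(\theta)$ replaces $\theta_i$ by the average posterior probability of $H_i=1$ over these cases. Coordinates with $N_i=0$ are left unchanged.

For a case containing $i$, write $P_c=\theta_iP_c^1+(1-\theta_i)P_c^0$, where $P_c^h$ is obtained by setting $\theta_i=h$. The posterior probability is $\theta_iP_c^1/P_c$, which gives
$$\theta_i'-\theta_i=\frac{\theta_i(1-\theta_i)}{N_i}\,\partial_iL(\theta). \tag{3}$$
The maximization step maximizes $\sum_iN_i[\theta_i'\ln x_i+(1-\theta_i')\ln(1-x_i)]$ over $x$. The gain in $L$ is at least the gain in this function (Dempster et al. 1977), so
$$L(\theta')-L(\theta)\ge\sum_iN_i\,\mathrm{KL}(\theta_i'\,\|\,\theta_i), \tag{4}$$
where KL is the Kullback–Leibler divergence between Bernoulli distributions.

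### 3.2 Limits of the iterates

The first lemma is an application of a standard method. Its proof is in the Appendix.

**Lemma 1** *Every EM sequence with finite initial log-likelihood converges to a fixed point of $M$. Given a local maximum and a neighbourhood of it, all EM sequences that start close enough to the maximum remain in that neighbourhood.*

**Lemma 2** *Let an EM sequence start in $(0,1)^n$ and converge to $\bar\theta$. If coordinate $i$ reaches 1 after finitely many steps, then $\partial_iL(\bar\theta)>0$. If it reaches 0 after finitely many steps, then $\partial_iL(\bar\theta)<0$.*

*Proof* By (3), a coordinate equal to 0 or 1 never moves again. Suppose that $0<\theta_i<1$ and $\theta_i'=1$. Then $P_c^0(\theta)=0$ for every case containing $i$. Now $P_c^0$ is a sum of products of factors $\theta_l$ and $1-\theta_l$. Each product has a vanishing factor, and this factor stays zero. Thus $P_c^0(\bar\theta)=0$ and $\partial_iL(\bar\theta)=N_i>0$. The other assertion follows in the same way from $P_c^1$. □

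## 4 Maxima of the log-likelihood function

### 4.1 Block models

Let $F$ be given by (2), and put $y_j=\theta^{A_j}$ for each block. Then $L(\theta)=\Lambda(y)$, where $y$ ranges over a full unit cube. The next lemma applies the logarithmic transformation of Jurgelenaite and Heskes to these variables and takes the boundary into account.

**Lemma 3** *Suppose that $\Lambda(\bar y)$ is finite and that, for all $j$,*
$$\partial_j\Lambda(\bar y)>0\ \Rightarrow\ \bar y_j=1,\qquad \partial_j\Lambda(\bar y)<0\ \Rightarrow\ \bar y_j=0. \tag{5}$$
*Then $\bar y$ is a global maximum of $\Lambda$.*

*Proof* Put $z_j=1-y_j$ for $j\ge1$, and $z_0=y_0$ if $A_0\neq\emptyset$. Each non-constant $F_S$ is a product $z^J$, so $\Lambda$ is a sum of functions $\ln z^J$ and $\ln(1-z^J)$.

If $\bar z_j=0$, then $z_j$ occurs in no summand of the first kind, and setting $z_j=0$ never decreases $\Lambda$. It therefore suffices to maximize over the face on which all such coordinates vanish. On this face $\Lambda$ is concave in the remaining variables $\ln z_j\in(-\infty,0]$, because $s\mapsto\ln(1-e^s)$ is concave. Conditions (5) are the first-order optimality conditions of this concave problem. By continuity, $\bar z$ maximizes $\Lambda$ on the closed face. □

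**Proposition 1** *For a block function and any data set, every interior stationary point and every local maximum of $L$ is a global maximum. The EM algorithm converges to a global maximum from every point of $(0,1)^n$.*

*Proof* We may assume that $F$ equals (2). For $i\in A_j$ we have
$$\partial_iL=\theta^{A_j\setminus\{i\}}\,\partial_j\Lambda. \tag{6}$$
An interior stationary point thus satisfies (5).

A product of numbers in $[0,1]$ can be increased by an arbitrarily small change of its factors unless it is 1, and decreased unless it is 0. By the intermediate value theorem and the disjointness of the blocks, $\theta\mapsto y$ maps neighbourhoods onto neighbourhoods. Hence a local maximum of $L$ gives a local maximum of $\Lambda$, which satisfies (5).

It remains to verify (5) at the limit $\bar\theta$ of an EM sequence. We use a sign argument familiar from emission tomography (Lange and Carson 1984).

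Suppose that $\partial_j\Lambda(\bar y)>0$. By (6) and Lemma 2, no coordinate in $A_j$ ever reaches 0. By (3) these coordinates are eventually non-decreasing, so their limits are positive. Then $\partial_iL(\bar\theta)>0$ for $i\in A_j$. Since $\bar\theta$ is a fixed point, (3) gives $\bar\theta_i=1$, and so $\bar y_j=1$.

Suppose that $\partial_j\Lambda(\bar y)<0$ and $\bar y_j>0$, and let $i\in A_j$. Then $\partial_iL(\bar\theta)<0$, so coordinate $i$ never reaches 1 and is eventually non-increasing. Therefore $0<\bar\theta_i<1$, which contradicts (3) at the fixed point. □

### 4.2 General case

Call $f$ *benign* if no data set with at most four distinct cases has a spurious maximum. We will show that every benign function is a block function.

Let $f_{-i}$ be the function of $n-1$ arguments obtained by fixing argument $i$ at 0. Its terms are the terms of $F$ that avoid $i$. If $f$ is benign, then so is $f_{-i}$, as one sees from data in which cause $i$ is always absent.

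Most of our spurious maxima lie on a plateau along which an inward derivative changes sign. This mechanism is known from neural networks (Fukumizu and Amari 2000) and mixture models (Zhang et al. 2019).

**Lemma 4** *Let $x$ and $x'$ both maximize $L$ on the face $\theta_i=0$, with finite value. If $\partial_iL(x)<0<\partial_iL(x')$, then $x$ is a spurious maximum.*

*Proof* Near $x$, lowering $\theta_i$ to 0 does not decrease $L$, so $x$ is a local maximum. Raising $\theta_i$ slightly from $x'$ gives a larger value. □

*Example 1* Let $f$ be the majority of three. Take $(\{1,2,3\},1)$ twice, $(\{1,2\},0)$ twice and $(\{1,3\},0)$ three times. On the face $\theta_3=0$, the maximum $-\ln16$ is attained where $\theta_1\theta_2=\frac12$. The derivative $\partial_3L$ is $-1$ at $(1,\frac12,0)$ and $\frac12$ at $(\frac12,1,0)$. The first point is therefore a spurious maximum. The global maximum is $L(0,1,1)=0$.

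The key step turns this mechanism into an algebraic constraint on $F$. We write $\mathbf 1_T$ for the indicator vector of $T$.

**Lemma 5** *Let $f$ be benign, with $f(\emptyset)=0$ and $f_{-i}\not\equiv0$. If $T$ and $T'$ are terms containing $i$, then $\mathbf 1_T-\mathbf 1_{T'}$ lies in the linear span of the indicator vectors of the terms that avoid $i$. In particular, if $f_{-i}$ is a block function, then $T\setminus T'$ is a union of its blocks.*

*Proof* Put $U=[n]\setminus\{i\}$. For $S\subseteq U$, equation (1) gives
$$F_{S\cup\{i\}}=F_S+\theta_i\Delta_S,\qquad \Delta_S=\sum_{Z\subseteq S}\mu_{Z\cup\{i\}}\,\theta^Z.$$
Suppose that the first assertion fails. Then some $u\in\mathbb Z^U$ is orthogonal to the indicator vectors of all terms that avoid $i$, but not to $\mathbf 1_T-\mathbf 1_{T'}$.

Choose a rational $x\in(0,1)^U$ with $\Delta_U(x)\ne0$, and put $x'_l=s^{u_l}x_l$. Here $s\ne1$ is rational and so close to 1 that $x'\in(0,1)^U$ and $\kappa=\Delta_U(x')/\Delta_U(x)>0$. Regard $x$ and $x'$ as points of the face $\theta_i=0$. By the choice of $u$,
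$$F_S(x)=F_S(x')\quad\text{for all }S\subseteq U.$$

If $\Delta_S(x')=\kappa\Delta_S(x)$ held for all $S$, Möbius inversion would give $(x')^Z=\kappa x^Z$ for both $Z=T\setminus\{i\}$ and $Z=T'\setminus\{i\}$. This contradicts the choice of $u$. Hence, for some $S$, the ratio $\Delta_S/\Delta_U$ takes different values at $x$ and $x'$. Choose a rational $\lambda\neq0$ strictly between these values. Since $\kappa>0$, the function $\lambda\Delta_U-\Delta_S$ has strictly opposite signs at $x$ and $x'$.

Put $p=F_S(x)$ and $r=F_U(x)$. The hypotheses on $f$ give $0\le p<1$ and $0<r<1$. Form the following data set, omitting any case of weight zero:

* $(S,1)$ with weight $p$, and $(S\cup\{i\},0)$ with weight $1-p$;
* if $\lambda>0$, $([n],1)$ with weight $\lambda r$, and $(U,0)$ with weight $\lambda(1-r)$;
* if $\lambda<0$, $(U,1)$ with weight $|\lambda|r$, and $([n],0)$ with weight $|\lambda|(1-r)$.

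There are at most four cases, and each has positive probability at $x$. On the face $\theta_i=0$,
$$L=p\ln F_S+(1-p)\ln(1-F_S)+|\lambda|\bigl[r\ln F_U+(1-r)\ln(1-F_U)\bigr].$$
This is maximal at $x$ and at $x'$, and at both points $\partial_iL=\lambda\Delta_U-\Delta_S$. Lemma 4 gives a spurious maximum, a contradiction.

For the last assertion, note that every vector in the span is constant on each block of $f_{-i}$ and zero outside the blocks. □

Three families need a separate argument.

**Lemma 6** *Let $y_0,y_1,\dots,y_r,v$ denote products of parameters over disjoint non-empty sets, where $r\ge2$, and put $W=\prod_{j=1}^ry_j+\prod_{j=1}^r(1-y_j)$. Then $f$ is not benign if*

1. *$F=1-W$,*
2. *$F=y_0W$, or*
3. *$F=(1-v)(y_1+y_2-y_1y_2)+\sigma vy_1y_2$ with $\sigma\in\{0,1\}$.*

*Proof* We use cases in which each of the sets is wholly present or wholly absent, so that $L$ is a function $\Lambda$ of the products. The map to the products is continuous and onto. It thus suffices to find a spurious maximum of $\Lambda$. Each logarithm below corresponds to one distinct case.

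(1) Take
$$\Lambda=2\ln W+2\ln y_1+\ln(1-y_1).$$
On the edge $y_2=\dots=y_r=0$, the maximum is at $y_1=\frac25$. At this point $\partial_jW\le\frac25-\frac35<0$ for $j\ge2$, so it is a local maximum of $\Lambda$. Its value is $\ln(108/3125)$, whereas $\Lambda(\frac45,1,\dots,1)=\ln(256/3125)$.

(2) Take
$$\Lambda=2\ln(y_0W)+2\ln\bigl(1-y_0(1-y_1)\bigr)+\ln\bigl(y_0(1-y_1)\bigr)+\ln y_0.$$
On the face $y_0=1$ this is the function in (1). At its spurious maximum, $\partial_0\Lambda=4-3>0$, so the point remains a spurious maximum.

(3) Put $t=1-v$ and take
$$\Lambda=2\ln F+2\ln(1-ty_1)+(2\sigma+1)\ln(1-ty_2).$$
On the face $y_2=0$, the maximum is attained where $ty_1=\frac12$. At such points
$$\partial\Lambda/\partial y_2=4\bigl[t(1-y_1)+\sigma(1-t)y_1\bigr]-(2\sigma+1)t.$$
This equals $1-2\sigma$ at $(t,y_1)=(1,\frac12)$ and $\sigma-\frac12$ at $(\frac12,1)$. The signs are opposite, and Lemma 4 applies. □

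These are all the obstructions.

**Proposition 2** *Every benign function is a block function.*

*Proof* We use induction on $n$, the case $n=0$ being trivial. Let $f$ be benign and assume $f(\emptyset)=0$. Each $f_{-i}$ is a block function. We may therefore assume that $f$ depends on all its arguments. We may also assume that $f$ is not their conjunction. We distinguish *Case 1*, in which $f$ has a unique minimal true set $A_0$, and *Case 2*, in which it has several. For blocks $A_j$ write
$$y_j=\theta^{A_j},\qquad G=1-\prod_{j=1}^m(1-y_j).$$

*Step 1: choice of an argument.* In Case 1, take any $i\notin A_0$. Then $f_{-i}$ has type II, and its polynomial is $y_0(1-G)$ with $m\ge0$.

In Case 2, we claim that some $f_{-i}$ has type I, so that its polynomial is $G$ with $m\ge1$. Let $A$ and $A'$ be distinct minimal true sets. Any $i\notin A\cup A'$ will do. If $A\cup A'=[n]$, take $i\in A'\setminus A$ and $l\in A\setminus A'$. Suppose that $f_{-i}$ does not have type I. Then it has type II, with minimal true set $A$ and a further block $B\subseteq A'\setminus\{i\}$. The terms $A\cup B$ and $A$ both contain $l$, and $f_{-l}\not\equiv0$. By Lemma 5, $B$ is a union of blocks of $f_{-l}$. But $B$ is a non-empty proper subset of $A'$, which is itself a block of $f_{-l}$. This contradiction proves the claim.

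*Step 2: the terms containing $i$.* From a term $T\ni i$, delete all blocks of $f_{-i}$ that it contains, and call the remainder $R$. If $T'$ is another such term, then $T\setminus T'$ and $T'\setminus T$ are unions of blocks by Lemma 5. So $R$ does not depend on $T$. The set $R$ contains $i$ and contains no block. In Case 1, every term contains $A_0$, because $F$ vanishes whenever a coordinate in $A_0$ does. With $v=\theta^R$ we obtain
$$F=y_0(1-g)\ \text{ in Case 1},\qquad F=g\ \text{ in Case 2},\qquad g=G+vK.$$
Here $K$ is a non-zero multilinear polynomial in $y_1,\dots,y_m$, and $y_j$ occurs in $K$ only if $A_j\cap R=\emptyset$.

Every Boolean value of $(y_1,\dots,y_m,v)$ is realized at a vertex: take the union of the chosen blocks, add $R$ if $v=1$, and add $A_0$ in Case 1. Adding $R$ completes no other block. Thus $g$ takes only the values 0 and 1 at Boolean points. It follows that
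$$K(0)\in\{0,1\},\qquad K(y)\in\{-1,0\}\ \text{ for Boolean }y\ne0. \tag{7}$$

If $j\ge1$, $A_j\cap R=\emptyset$ and $l\in A_j$, then $f_{-l}$ is obtained by setting $y_j=0$. The realization just described preserves order, so the monotonicity properties of the two types give:

(∗) The restriction $g|_{y_j=0}$ is non-decreasing on Boolean points in Case 1. The same holds in Case 2 if $f_{-l}$ has at least two minimal true sets.

*Step 3: $K(0)=1$.* By (7), every $y_j$ with $j\ge1$ occurs in $K$, so $R$ is disjoint from all blocks. The function $g$ equals 1 at each Boolean point with exactly one coordinate equal to 1.

We claim that $g=1$ at every Boolean point other than the all-zero and all-one points. This is immediate for $m\le1$, and for points with $v=0$. For $m\ge2$ it follows from (∗), since in Case 2 the set $R$ and the remaining blocks are minimal true sets of $f_{-l}$.

If $g=1$ at the all-one point too, then $g=1-(1-v)\prod_{j=1}^m(1-y_j)$, and $f$ is a block function. Otherwise $m\ge1$ and $g=1-W$ in the $m+1$ variables $y_1,\dots,y_m,v$. Parts 1 and 2 of Lemma 6 exclude this.

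*Step 4: $K(0)=0$.* Now $K$ is non-constant, and $K\le0$ at Boolean points. Let $y_j$ occur in $K$, and take $l\in A_j$. In Case 2 we have $F\le G$ on the vertices, and $A_1,\dots,A_m$ are true sets. They are therefore exactly the minimal true sets of $f$, so $m\ge2$. In both cases $f_{-l}\not\equiv0$.

The polynomial $F$ has a term containing both $l$ and $i$, and a term containing $l$ but not $i$. Lemma 5, applied at $l$, shows that $i$ belongs to a block of $f_{-l}$. Hence $K|_{y_j=0}\not\equiv0$. At some Boolean point with $y_j=0$ we then have $K=-1$, and raising $v$ lowers $g$. By (∗) we are in Case 2 and $m=2$.

Say $j=1$. Then $K(0,1)=-1$, so $y_2$ also occurs in $K$, and the same argument gives $K(1,0)=-1$. Consequently $R$ is disjoint from $A_1$ and $A_2$, and $G+K=\sigma y_1y_2$ with $\sigma\in\{0,1\}$. Part 3 of Lemma 6 excludes this. □

### 4.3 The characterization

**Theorem 1** *For a Boolean interaction function $f$, the following are equivalent.*

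(a) *$f$ is a block function.*

(b) *For every data set, every local maximum of $L$ is global.*

(c) *For every data set, EM converges to a global maximum from every point of $(0,1)^n$.*

(d) *For every data set, EM converges to a global maximum from almost every point of $(0,1)^n$.*

*If these conditions fail, then some data set with at most four distinct cases has a spurious maximum and a non-empty open set of starting points from which EM does not converge to a global maximum.*

*Proof* By Proposition 1, (a) implies (b) and (c), and clearly (c) implies (d). If (a) fails, Proposition 2 gives a data set with at most four distinct cases and a spurious maximum $\theta^\circ$. By Lemma 1, EM sequences that start near $\theta^\circ$ remain in a neighbourhood on which $L\le L(\theta^\circ)<\max L$. So (b) and (d) fail. □

In particular, the only non-constant symmetric functions with these properties are OR, AND and their negations.

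## 5 Correctly specified symmetric models

The data sets of Sect. 4 were chosen freely. We now draw $N$ independent cases from the model itself. The causes are present independently with probabilities $\pi\in(0,1)^n$, and the effect is generated with parameter $\theta^*\in(0,1)^n$.

Write a symmetric function as $f(X)=\gamma_{|X|}$, and call $k$ a *jump* if $\gamma_{k-1}\ne\gamma_k$. If $f$ is not a block function, then either it has a jump with $2\le k\le n-1$, or $n\ge2$ and its jumps are exactly 1 and $n$. The threshold function $\tau_k$ is true when at least $k$ arguments are true. We first determine the limit of EM for one data set.

**Lemma 7** *Let $f=\tau_k$ with $2\le k\le n-1$, and let the data be $([n-1],0)$ and $([n],1)$. Start EM in $(0,1)^n$ with $\theta_1,\dots,\theta_{n-1}$ distinct. Then all iterates are interior. They converge to the vertex consisting of $n$ and the indices of the $k-1$ largest of these starting values.*

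*Proof* Let $Y=H_1+\dots+H_{n-1}$, with all causes present. Let $P_1,P_2$ be the probabilities of the two cases, and put
$$\psi(s)=\frac{\mathbf 1\{s\le k-1\}}{2P_1}+\frac{\mathbf 1\{s\ge k\}+\theta_n\mathbf 1\{s=k-1\}}{2P_2}.$$
Then $\psi>0$, $\mathrm E\,\psi(Y)=1$, and $\theta_i'=\mathrm E[H_i\psi(Y)]$ for $i<n$. These coordinates therefore stay interior. So does $\theta_n$, because the second case is compatible with both values of $H_n$.

For distinct $i,j<n$, put $\psi_r=\mathrm E\,\psi(Y-H_i-H_j+r)$. Then
$$\theta_i'-\theta_j'=(\theta_i-\theta_j)\,\psi_1, \tag{8}$$
so the strict order of the first $n-1$ coordinates is preserved.

Now evaluate all quantities at the limit $\bar\theta$. Since $P_1,P_2>0$ and the support of $Y$ is an interval, $\Pr(Y=k-1)>0$. Thus $\partial_nL(\bar\theta)>0$. Coordinate $n$ never decreases, so (3) gives $\bar\theta_n=1$. With $\alpha=1/(2P_1)$ and $\beta=1/(2P_2)$, the function $\psi$ equals $\alpha$ below $k-1$, $\alpha+\beta$ at $k-1$, and $\beta$ above $k-1$.

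Suppose that $\bar\theta_i$ and $\bar\theta_j$ both lie in $(0,1)$. Put $p_s=\Pr(Y-H_i-H_j=s)$. Then
$$d_0:=\psi_1-\psi_0=\beta p_{k-2}-\alpha p_{k-1},\qquad d_1:=\psi_2-\psi_1=\beta p_{k-3}-\alpha p_{k-2}.$$
The fixed point equation for coordinate $i$ reads
$$(1-\bar\theta_j)d_0+\bar\theta_jd_1=0. \tag{9}$$
If $p_{k-2}=0$, then exactly one of $p_{k-3}$ and $p_{k-1}$ is positive, contrary to (9). So $p_{k-2}>0$. The polynomial $\sum_sp_sz^s$ has only real roots, and Newton's inequalities (Hardy et al. 1952) give $p_{k-2}^2>p_{k-3}p_{k-1}$. This excludes $d_0\le0\le d_1$, so (9) forces $d_0>0>d_1$.

Since 1 is an average of $\psi_0,\psi_1,\psi_2$ with positive weights, we get $\psi_1>1$. By (8), the non-zero difference between coordinates $i$ and $j$ would eventually grow geometrically, which is impossible.

Suppose instead that exactly one coordinate $\bar\theta_i$ lies in $(0,1)$. Then $Y-H_i$ is a constant $s\in\{k-2,k-1\}$. The fixed point equation requires $\psi(s+1)=\psi(s)$, which is false. Hence $\bar\theta$ is a vertex with $Y=k-1$, and the preserved order identifies it. □

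**Theorem 2** *Let $f$ be a symmetric function other than the constants, OR, AND and their negations. There are $\pi,\theta^*\in(0,1)^n$ such that, with probability tending to one as $N\to\infty$, the log-likelihood has a spurious maximum. They can be chosen so that the following also hold with probability tending to one.*

(a) *If $f$ has a jump at $k$, where $2\le k\le n-1$, there are at least $\binom{n-1}{k-1}-1$ spurious maxima at mutual distance at least $\frac12$.*

(b) *If $f=\tau_k$ with $2\le k\le n-1$, and $\varepsilon>0$ is given in advance, the starting points from which EM converges to a global maximum have volume at most $\binom{n-1}{k-1}^{-1}+\varepsilon$.*

*Proof* For a distribution $\nu$ on the possible cases, let $L_\nu=\sum_c\nu_c\ln P_c$, and let $M_\nu$ be the corresponding EM map. Formulas (3) and (4) hold with $N_i$ read as the total weight of the cases containing $i$.

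*A limiting distribution.* Suppose that $f$ has a jump at $k$ with $2\le k\le n-1$. Let $\nu_0$ give weight $\frac12$ to each of $([n-1],\gamma_{k-1})$ and $([n],\gamma_k)$. Then $L_{\nu_0}(\theta)=0$ exactly when every vertex $X$ of the smallest face containing $\theta$ satisfies
$$f(X\setminus\{n\})=\gamma_{k-1},\qquad f(X)=\gamma_k.$$
Such vertices contain $n$. No two of them are adjacent, since $|X'|=|X|+1$ would give $\gamma_k=f(X)=f(X'\setminus\{n\})=\gamma_{k-1}$. The zero set $V$ of $L_{\nu_0}$ is therefore a set of vertices. It includes all $k$-sets containing $n$. Let $T$ be one of these $k$-sets, and let $V'$ consist of the others.

If the jumps are exactly 1 and $n$, let $\nu_0$ be concentrated on $([n],\gamma_0)$. Then $V=\{\emptyset,[n]\}$, and we put $T=[n]$ and $V'=\{\emptyset\}$. In both situations $|T|$ is a jump, and each $X\in V'$ omits an element of $T$.

*Persistence of the maxima.* For $X\in V$, let $B_X=\{\theta\in[0,1]^n:\|\theta-\mathbf 1_X\|_\infty<\frac14\}$. By compactness, there is $\eta\in(0,\frac18)$ such that these boxes cover the set $\{L_{\nu_0}>-2\eta\}$. Choose points $\theta_X\in B_X\cap(0,1)^n$ with $L_{\nu_0}(\theta_X)>-\eta$.

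Let $\mathcal N$ be an open neighbourhood of $\nu_0$ on which $\nu\ge\nu_0/2$ and $L_\nu(\theta_X)>-\eta$ for all $X\in V$. For $\nu\in\mathcal N$ we have $L_\nu\le L_{\nu_0}/2$, and hence
$$\{L_\nu>-\eta\}\subseteq\bigcup_{X\in V}B_X. \tag{10}$$
The closures $\bar B_X$ are at mutual distance at least $\frac12$. A maximizer of $L_\nu$ on $\bar B_X$ thus lies in $B_X$ and is a local maximum.

*Choice of the model.* Take $\theta^*$ close to $\mathbf 1_T$. Take $\pi$ close to $(1,\dots,1,\frac12)$ in the first situation, and close to $(1,\dots,1)$ in the second. We can then ensure that the distribution $\nu^*$ of a case lies in $\mathcal N$, and that
$$|F_T(\theta^*)-F_{T\setminus\{i\}}(\theta^*)|>\tfrac14\quad\text{for all }i\in T.$$
Every set of causes has positive probability. By Gibbs' inequality, $\theta^*$ maximizes $L_{\nu^*}$, and every maximizer has the same values $F_S$ as $\theta^*$. For $X\in V'$ and $i\in T\setminus X$, however, $|F_T-F_{T\setminus\{i\}}|\le\theta_i\le\frac14$ on $\bar B_X$. Therefore
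$$\max_{\bar B_X}L_{\nu^*}<L_{\nu^*}(\theta^*)\quad\text{for all }X\in V'. \tag{11}$$

Let $\hat\nu$ be the empirical distribution, so that $L=NL_{\hat\nu}$. All possible cases have positive weight under $\nu^*$. For each $\delta>0$, with probability tending to one, we have $\hat\nu\in\mathcal N$ and $(1+\delta)L_{\nu^*}\le L_{\hat\nu}\le(1-\delta)L_{\nu^*}$ on the whole cube. For small $\delta$, (11) then holds for $\hat\nu$. Each $B_X$ with $X\in V'$ contains a spurious maximum, which proves the first assertion and (a).

*Random starts.* Let $f=\tau_k$. For $\nu\in\mathcal N$ all $N_i$ are at least $\frac14$, so (4) and Pinsker's inequality give
$$L_\nu(\theta')-L_\nu(\theta)\ge\tfrac12\|\theta'-\theta\|_\infty^2.$$
Since $L_\nu\le0$, all steps are shorter than $\frac12$ once $L_\nu>-\eta$. By (10), the sequence then remains in a single box.

Consider the interior starting points to which Lemma 7 assigns a vertex in $V'$. They form an open set of volume $1-\binom{n-1}{k-1}^{-1}$. Choose a compact subset $\mathcal C$ that omits volume at most $\varepsilon$. For each $\theta\in\mathcal C$ there are $t$ and $X\in V'$ such that, for $\nu=\nu_0$,
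$$M_\nu^t(\theta)\in B_X,\qquad L_\nu\bigl(M_\nu^t(\theta)\bigr)>-\eta.$$
The iterates are interior, so by continuity these conditions hold on a neighbourhood of $(\theta,\nu_0)$. By compactness we can shrink $\mathcal N$, before choosing $\pi$ and $\theta^*$, so that for every $\nu\in\mathcal N$ and every start in $\mathcal C$ the limit lies in some $\bar B_X$ with $X\in V'$. By (11) for $\hat\nu$, such a limit is not a global maximum. This proves (b). □

For the majority function, Theorem 2 gives correctly specified models in which a uniformly random start succeeds with probability $O(\sqrt n\,2^{-n})$.

## 6 Discussion

We have determined all Boolean interaction functions whose log-likelihood has only global maxima, and shown that they are also exactly the functions for which EM always converges to a global maximum from an interior start. Besides OR and AND, they include disjoint conjunctive mechanisms and conjunctions with disjoint inhibitors. Restarts are unnecessary for these models. This remains true with a leak, since a leak is a cause that is present in every case. The converse uses data in which any cause may be absent.

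The spurious maxima of Sect. 4 lie on the boundary and are often not isolated, but EM is trapped near them from open sets of interior starting points. For symmetric functions, Theorem 2 shows that spurious maxima also survive sampling from the true model. Its construction uses causes that are almost always present, and it gives no explicit sample size.

Two questions remain. We do not know whether correctly specified threshold models can have spurious maxima in the large-sample limit when all causes are equally frequent. The classification of non-symmetric functions under correct specification is also open.

## Appendix: Proof of Lemma 1

We follow the method of Absil et al. (2005), in coordinates that remove the degeneracy of (3) at the boundary. Square-root coordinates are used for a similar purpose by Salek and Hayashi (2026). No novelty is claimed for this lemma.

Fix a finite $\ell$. The set $\{L\ge\ell\}$ is compact and invariant under $M$. On this set $M$ is continuous, and $|\partial_iL|\le\kappa_0$ for some constant $\kappa_0$. Write $\theta_i=\sin^2\phi_i$ with $\phi_i\in[0,\pi/2]$, and put $\tilde L(\phi)=L(\theta)$.

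Jensen's inequality gives
$$\mathrm{KL}(\theta_i'\,\|\,\theta_i)\ge-2\ln\cos(\phi_i'-\phi_i)\ge(\phi_i'-\phi_i)^2,$$
so by (4)
$$L(\theta')-L(\theta)\ge\|\phi'-\phi\|^2. \tag{12}$$
By (3), $\theta_i'\le(1+\kappa_0)\theta_i$ and $1-\theta_i'\le(1+\kappa_0)(1-\theta_i)$. Therefore
$$|\theta_i'-\theta_i|=|\sin(\phi_i'-\phi_i)|\sin(\phi_i'+\phi_i)\le2\sqrt{(1+\kappa_0)\theta_i(1-\theta_i)}\;|\phi_i'-\phi_i|.$$
Since $\partial_i\tilde L=2\sqrt{\theta_i(1-\theta_i)}\,\partial_iL$, another use of (3) gives a constant $\kappa_1$ with
$$\|\nabla\tilde L(\phi)\|\le\kappa_1\|\phi'-\phi\|. \tag{13}$$

Let $\theta^\circ$ be either an accumulation point of the given EM sequence or a local maximum. Take $\ell$ below the initial value of the sequence in the first situation, and below $L(\theta^\circ)$ in the second. The function $\tilde L$ extends analytically to a neighbourhood of $\phi^\circ$ in $\mathbb R^n$. The gradient inequality for real analytic functions (Łojasiewicz 1965) provides $\rho\in(0,1)$, $\kappa_2>0$ and a ball $B$ centred at $\phi^\circ$ on which
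$$|\tilde L(\phi)-\tilde L(\phi^\circ)|^{1-\rho}\le\kappa_2\|\nabla\tilde L(\phi)\|.$$

Put $\delta=L(\theta^\circ)-L(\theta)$ and $\delta'=L(\theta^\circ)-L(\theta')$. For an accumulation point, $\delta\ge\delta'\ge0$ along the sequence. A local maximum is a fixed point by (3), so by continuity of $M$ the same inequalities hold for parameters in $B$ once $B$ is small enough. If $\phi\in B$ and $\phi'\ne\phi$, then $\delta>0$ by (12). Concavity of $s\mapsto s^\rho$, together with (12) and (13), gives
$$\delta^\rho-(\delta')^\rho\ge\frac{\rho(\delta-\delta')}{\delta^{1-\rho}}\ge\frac{\rho}{\kappa_1\kappa_2}\|\phi'-\phi\|.$$
Hence the quantity $\|\phi-\phi^\circ\|+(\kappa_1\kappa_2/\rho)\,\delta^\rho$ does not increase in a step taken from $B$. Once it is below a number $r$ smaller than the radius of $B$, all later iterates stay within distance $r$ of $\phi^\circ$.

The quantity tends to zero as $\phi\to\phi^\circ$. This proves both convergence to the accumulation point and stability of the local maximum. The limit is a fixed point by continuity of $M$. □
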